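\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\phin}{\varphi_{\mathrm{in}}}
\newcommand{\phout}{\varphi_{\mathrm{out}}}
\newcommand{\pbar}{\bar\varphi}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\F}{\mathcal F}
\newcommand{\Pn}{\mathbf P}
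\newcommand{\Q}{\mathbf Q}
\setlist{itemsep=2pt,topsep=4pt}

\title{\textbf{Short proofs of distinguishability and community recovery\\
in the weight-dependent random connection model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weight-dependent random connection model, each node has a position and an age, and old nodes attract many edges. For the version with two communities and preferential attachment kernel, Bernard and Lachièze-Rey proved that communities can be detected, and recovered at high intensity $\lambda$, when ages and connection profiles are unknown. We give short, self-contained proofs of both theorems in a stronger form. (i)~In every dimension, one test is almost surely eventually right about whether the two profiles differ, with no assortativity assumption. (ii)~For assortative, nonincreasing and integrable profiles in dimension $d\geq2$, one deterministic estimator, which sees only positions and edges, has overlap deficit at most $e^{-c\lambda}$. The earlier agnostic estimator was randomised, with bound $\exp[-\lambda/(\log\lambda)^{2d+3}]$, and the exponential rate required knowledge of the model.
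\end{abstract}

\noindent{\bf Keywords:} community detection, random connection models, preferential attachment, single linkage, Peierls argument

\section{Introduction}

Two nodes of a spatial network may share many neighbours because they are close, because they are popular, or because they belong to the same community. Community detection has to isolate the last effect. The stochastic block model \cite{abbe-sbm} describes it on its own. The weight-dependent random connection model with preferential attachment kernel \cite{gracar} describes the first two, and has heavy-tailed degrees.

For Euclidean graphs without weights, Abbe, Baccelli and Sankararaman \cite{abs} detect communities through triangles, and recover them by comparing common neighbours in the cells of a grid. Recent work on exact recovery in such models includes \cite{gaudiojin,hos}. Bernard and Lachièze-Rey \cite{bl} add the weights, in the form of hidden \emph{ages}, and solve two problems.
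\begin{itemize}
\item \emph{Distinguishability}: decide from a large window whether the graph has communities.
\item \emph{Strong recovery}: label the nodes so that the proportion of errors tends to zero as the intensity grows, with a rate.
\end{itemize}
To our knowledge, theirs are the only proofs available. We prove both of their main theorems again, without using any result of \cite{abs,bl}.

For distinguishability we keep the plan of \cite{bl}: edges single out one candidate profile without communities, cycles exclude it, and weak-star compactness handles all profiles at once. Two changes shorten the proof. We count four-cycles instead of triangles, so that the excess is a sum of fourth powers of eigenvalues, as is familiar for graphons \cite{lovasz}, and its positivity needs no geometric construction. We also look only at cubes containing exactly four nodes. These give independent bounded samples whose law does not involve the intensity, so Hoeffding's inequality replaces the ergodic limits, the fluctuation estimate and the estimation of $\lambda$. The passage from separation to a test is in the spirit of Dembo and Peres \cite{demboperes}.

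The main simplification concerns recovery. The agnostic procedure of \cite{bl} colours the nodes at random, estimates ages by ranks, runs the algorithm of \cite{abs} on thin age slices with thresholds given by quartiles, aligns the slices, and votes through dyadic ranges of ages. Thin slices and small cells make the mean common-neighbour counts nearly constant. We only need these means to be \emph{continuous}. Compare the low-degree nodes of a box of fixed size through their common-neighbour counts. Each community then forms a connected cloud, and the two clouds are a positive distance apart, so the split with the widest gap is the true one. No threshold has to be estimated. We align the local splits by maximising their agreement on the lattice, and label all nodes by one vote. One vote suffices because, by Hölder's inequality, only an exponentially small proportion of nodes have even one wrongly labelled voter.

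These steps have precedents. Cells and common neighbours come from \cite{abs}. Using degrees as a proxy for ages, and finishing by voting, come from \cite{bl}. Our dissimilarity between nodes is that of Zhang, Levina and Zhu \cite{zlz}. The split with the widest gap is single-linkage clustering, applied to graphons in \cite{ebw}, and communities are viewed as connected clouds in the spectral method of \cite{asv}. Maximal agreement is analysed by a Peierls argument, for independent noise on the square grid, in \cite{dklp,grsy}. To run that argument in any dimension we use parity on unit squares, following Timár \cite{timar}.

Section~\ref{sec:model} states the results. Section~\ref{sec:disc} constructs the test, Section~\ref{sec:recovery} analyses the steps of the estimator, and Section~\ref{sec:rate} deduces its rate.

\section{Model and main results}\label{sec:model}

\subsection{Marked process and connection kernel}

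Let $\nu$ be the product of Lebesgue measure on $\R^d\times(0,1]$ and the uniform law on $\{-1,+1\}$. The nodes $X=(x,u_X,\sigma_X)$ form a Poisson process of intensity $\lambda\nu$. The three coordinates are the position, the age and the label. For $\gamma\in(0,1)$ and $\beta>0$, put
\[
g(u,v)=(u\wedge v)^\gamma(u\vee v)^{1-\gamma},\qquad
\kappa_{XY}=g(u_X,u_Y)|x-y|^d/\beta .
\]
Let $\F$ be the set of measurable functions $(0,\infty)\to[0,1]$, up to equality almost everywhere. Given profiles $\phin,\phout\in\F$, write $\pbar=(\phin+\phout)/2$ and $\psi=\phin-\phout$. Given the nodes, each edge $X\sim Y$ is present independently with probability
\begin{equation}\label{eq:p}
p(X,Y)=\pbar(\kappa_{XY})+\tfrac12\sigma_X\sigma_Y\psi(\kappa_{XY}).
\end{equation}
This is $\phin(\kappa_{XY})$ for equal labels and $\phout(\kappa_{XY})$ otherwise. The law of the graph is denoted by $\Q=\Q_{\phin,\phout}$, and $\Pn_\varphi=\Q_{\varphi,\varphi}$ is the model without communities. The assumptions of \cite{bl} are:
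\begin{description}
\item[(A0)] $\int_{\R^d}\int_0^1\int_0^1\pbar\bigl(g(u,v)|x|^d\bigr)\dd u\dd v\dd x<\infty$.
\item[(H)] $\psi\geq0$, and $\psi>0$ on a set of positive measure.
\end{description}
Replacing each profile $\varphi$ by $\varphi(\cdot/\beta)$ preserves these assumptions and monotonicity. Our procedures use neither $\beta$ nor the profiles, so we take $\beta=1$ in all proofs.

\subsection{Observations and inference problems}

We observe the positions of the $N_n$ nodes in $B_n=[-n^{1/d}/2,n^{1/d}/2)^d$ and the edges between them. Ages and labels are hidden. The model, including $\lambda$, stays fixed as $n\to\infty$. The quality of an estimator $\hat\sigma$ with values in $\{-1,+1\}$ is its overlap
\[
\ov_n=\frac1{N_n}\Bigl|\sum_{X:\,x\in B_n}\sigma_X\hat\sigma_X\Bigr|,
\]
taken to be $1$ when $N_n=0$.

\subsection{Main results}

\begin{theorem}[Distinguishability]\label{th:disc}
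Fix $d\geq1$ and $\gamma\in(0,1)$. There are tests $\tau_n\in\{0,1\}$, defined from $d$, $\gamma$ and the observations in $B_n$, with the following property. For all $\lambda,\beta>0$ and $\phin,\phout\in\F$, almost surely, for all large $n$,
\[
\tau_n=0\quad\text{if }\phin=\phout\text{ almost everywhere},\qquad
\tau_n=1\quad\text{otherwise}.
\]
In particular, the event $\mathcal A=\{\tau_n=0\text{ for all large }n\}$ has probability one under every $\Pn_\varphi$ and probability zero under every $\Q_{\phin,\phout}$ with $\phin\neq\phout$ in $\F$.
\end{theorem}

This contains \cite[Theorem~2.6]{bl}, where the alternative must satisfy (H).

\begin{theorem}[Agnostic recovery at an exponential rate]\label{th:main}
Fix $d\geq2$. There are deterministic estimators $\hat\sigma^{(n)}$, defined from $d$ and the observations in $B_n$, with the following property. For all $\gamma\in(0,1)$, $\beta>0$ and nonincreasing profiles satisfying (A0) and (H), there are $c,\lambda_0>0$ such that, for each $\lambda\geq\lambda_0$,
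\[
\Prob\bigl(\ov_n\geq1-e^{-c\lambda}\bigr)\longrightarrow1\qquad(n\to\infty).
\]
\end{theorem}

Both parts of \cite[Theorem~2.7]{bl} follow. The first asks for deficit $Ce^{-c\lambda}$ from a deterministic estimator that may use the ages and the parameters. The second asks for deficit $\exp[-\lambda/(\log\lambda)^{2d+3}]$, which exceeds $e^{-c\lambda}$ for large $\lambda$, from an agnostic estimator that may be randomised.

\subsection{Standard tools}

We use three textbook facts; see \cite[Chapters~4--5]{lastpenrose} for the first and \cite[Chapter~6]{krengel} for the ergodic theorem.
\begin{enumerate}[label=(P\arabic*)]
\item \emph{Mecke formula and thinning.} The mean number of nodes with a given property is the $\lambda\nu$-integral of the probability that a node inserted at $X$ has it, and likewise for ordered pairs of distinct nodes. The neighbours of an inserted node $X$ form a Poisson process of intensity $\lambda p(X,\cdot)\nu$. The common neighbours of two inserted nodes $X,Y$ form one of intensity $\lambda p(X,\cdot)p(Y,\cdot)\nu$.
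\item \emph{Chernoff bound.} For $a,t>0$ there is $c>0$ such that a Poisson variable of mean at most $a\lambda$ differs from its mean by $t\lambda$ or more with probability at most $2e^{-c\lambda}$.
\item \emph{Ergodic theorem.} The marked graphs induced in disjoint regions are independent, so the graph is mixing, hence ergodic, under translations by $\Z^d$. Thus, if $F_0$ is an integrable function of the marked graph and $F_z$ are its translates, then $|\Lambda|^{-1}\sum_{z\in\Lambda}F_z\to\E F_0$ in $L^1$ as the side of the discrete cube $\Lambda\subset\Z^d$ tends to infinity.
\end{enumerate}

\section{Distinguishability}\label{sec:disc}

\subsection{Samples of four nodes}

For an integer $r\geq1$, an \emph{$r$-sample} is the graph induced in a cube $r(z+[0,1)^d)$, $z\in\Z^d$, that contains exactly four nodes. After translation and random numbering, its nodes $X_i=(x_i,u_i,\sigma_i)$ are independent and uniform in $[0,r)^d\times(0,1]\times\{-1,+1\}$, whatever $\lambda$ is. Write $\kappa_{ij}=\kappa_{X_iX_j}$. We use the following statistics of an $r$-sample:
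\begin{itemize}
\item for each rational $t>0$, the proportion of its six pairs joined by an edge of length at most $t$;
\item the proportion of its three possible four-cycles that are present.
\end{itemize}
Enumerate these statistics, over all $r$, as $(\xi_j)_{j\geq1}$, and let $\mu_j(\Q)$ be the mean of $\xi_j$. By \eqref{eq:p}, the two kinds of means are
\begin{equation}\label{eq:means}
\E\bigl[\pbar(\kappa_{12});\,|x_1-x_2|\leq t\bigr]
\qquad\text{and}\qquad
T_r(\pbar)+\tfrac1{16}T_r(\psi),
\end{equation}
where $T_r(f)=\E[f(\kappa_{12})f(\kappa_{23})f(\kappa_{34})f(\kappa_{41})]$. Indeed, when the product of \eqref{eq:p} around the cycle is expanded, each of the other terms contains some label exactly once, and has mean zero.

\begin{lemma}[Continuity]\label{lem:cont}
Each map $\varphi\mapsto\mu_j(\Pn_\varphi)$ is continuous on $\F$ for the weak-star topology of $L^\infty(0,\infty)$.
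\end{lemma}

\begin{proof}
For edges this holds because $\kappa_{12}$ has a density. For cycles, we first show that $(\kappa_{12},\kappa_{23},\kappa_{34},\kappa_{41})$ has a density. By cyclic symmetry it is enough to work on the event that $u_1$ is the smallest age.

The pair $(\kappa_{23},\kappa_{34})$ has a density, since given $X_3$ its entries are independent and have densities. Now condition on $X_2,X_3,X_4$. On our event, $\kappa_{12}/\kappa_{41}$ is a function of $x_1$ alone, and the gradient of its logarithm is $d$ times
\[
\frac{x_1-x_2}{|x_1-x_2|^2}-\frac{x_1-x_4}{|x_1-x_4|^2}.
\]
This never vanishes, because $x\mapsto x/|x|^2$ is injective and $x_2\neq x_4$. So the ratio has a conditional density. Given $x_1$ as well, $\kappa_{12}$ is a positive multiple of $u_1^\gamma$ and has a density. Fubini's theorem gives the joint density $W$.

Thus $T_r(\varphi)=\int W(\mathbf t)\prod_{i=1}^4\varphi(t_i)\dd\mathbf t$. Such an integral is weak-star continuous if $W$ is a finite sum of products $\prod_iW_i(t_i)$ with $W_i\in L^1$. These sums are dense in $L^1$, so $T_r$ is a uniform limit on $\F$ of continuous functions.
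\end{proof}

\subsection{Separation from the null family}

\begin{proposition}[Separation]\label{prop:sep}
If $\varphi_k\in\F$ and $\mu_j(\Pn_{\varphi_k})\to\mu_j(\Q)$ for every $j$, then $\psi=0$ almost everywhere.
\end{proposition}

\begin{proof}
The set $\F$ is weak-star compact by the Banach--Alaoglu theorem. By Lemma~\ref{lem:cont}, a limit point $\varphi$ of $(\varphi_k)$ satisfies $\mu_j(\Pn_\varphi)=\mu_j(\Q)$ for all $j$. Put $f=\varphi-\pbar$. Since $|x_1-x_2|$ has a positive density on $(0,r)$, equality of all edge means gives
\[
\E f\bigl(s\,g(u_1,u_2)\bigr)=0\qquad\text{for almost every }s>0.
\]
Now $g(u_1,u_2)=U^{1/2}V^\gamma$, where $U=(u_1\vee u_2)^2$ and $V=(u_1\wedge u_2)/(u_1\vee u_2)$ are independent and uniform. Hence $A_{1/2}A_\gamma f=0$, where $A_ah(s)=\int_0^1h(sv^a)\dd v$. Each $A_a$ is injective on $L^\infty$, as one sees by differentiating $tA_ah(t^a)=\int_0^th(v^a)\dd v$. Therefore $\varphi=\pbar$.

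The cycle means in \eqref{eq:means} then give $T_r(\psi)=0$ for every $r$. But $T_r(\psi)$ is the sum of the fourth powers of the eigenvalues of the self-adjoint Hilbert--Schmidt operator with kernel $\psi(\kappa_{XY})$, acting on $L^2$ of the law of $X_1$. So this kernel vanishes almost everywhere for every $r$, and so does $\psi$.
\end{proof}

\subsection{The finite-window test}

\begin{proof}[Proof of Theorem~\ref{th:disc}]
If $\xi_j$ is a statistic of $r$-samples, let $k_j(n)$ be the number of $r$-samples whose cube lies in $B_n$, and let $\hat\mu_{j,n}$ be the average of $\xi_j$ over them. Say that a model $\Q'$ \emph{fits} in $B_n$ if
\[
|\hat\mu_{j,n}-\mu_j(\Q')|\leq j\,k_j(n)^{-1/4}\qquad\text{for every $j$ with }k_j(n)\geq1 .
\]
Set $\tau_n=0$ if some $\Pn_\varphi$ fits, and $\tau_n=1$ otherwise. The constraints with $j\geq n$ always hold, since $k_j(n)\leq n$. So $\tau_n$ is a function of finitely many observed counts, and is measurable.

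Let $\Q$ be the true model. For each $r$, the $r$-samples, listed in the order in which their cubes enter the window, form an infinite i.i.d.\ sequence up to translations. By Hoeffding's inequality, the average of $\xi_j$ over the first $k$ samples differs from $\mu_j(\Q)$ by more than $jk^{-1/4}$ with probability at most $2\exp(-2j^2\sqrt k)$. This is summable over $(j,k)$, so almost surely only finitely many pairs $(j,k)$ are exceptional. Since $k_j(n)\to\infty$ for each $j$, the true model fits for all large $n$.

This settles the case $\psi=0$. Conversely, if $\tau_n=0$ for infinitely many $n$, then along these $n$ there are $\varphi_n\in\F$ with $|\mu_j(\Pn_{\varphi_n})-\mu_j(\Q)|\leq2jk_j(n)^{-1/4}\to0$ for every $j$. Proposition~\ref{prop:sep} gives $\psi=0$ almost everywhere.
\end{proof}

\section{Recovery}\label{sec:recovery}

The estimator has one parameter, an integer $R\geq1$. An edge is \emph{short} if its length is at most $R$. Let $D(X)$ be the number of short edges at $X$, and $D(X,Y)$ the number of nodes joined to both $X$ and $Y$ by short edges. A site $z\in\Z^d$ has a \emph{cell} $Q_z=z+[0,1)^d$, a \emph{block} $z+[0,2)^d$ and a \emph{region} $z+[-R,R+2)^d$. The sites whose region lies in $B_n$ form a discrete cube $\Lambda_n$, with $|\Lambda_n|/n\to1$ for fixed $R$. A \emph{bond} is a pair $\{z,z+e_i\}$, where $e_i$ is a coordinate vector, and $z$ is its \emph{base}.

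\begin{definition}[The estimator]\label{def:est}
Take $R=\lceil\log(2+N_n/n)\rceil$.
\begin{enumerate}
\item \emph{Seeds.} A node $X$ is a seed if at most half of the nodes $Y$ of its cell have $D(Y)<D(X)$. Let $X_z$ be the first seed of $Q_z$, and $S_z$ the set of seeds in the block of $z$.
\item \emph{Splitting.} For $z\in\Lambda_n$ and $X,Y\in S_z$, put
\[
\rho_z(X,Y)=\max_{W\in S_z\setminus\{X,Y\}}|D(X,W)-D(Y,W)|.
\]
Among the nonconstant maps $s_z:S_z\to\{-1,+1\}$ with $s_z(X_z)=1$, choose one that maximises the gap $\min\{\rho_z(X,Y):s_z(X)\neq s_z(Y)\}$.
\item \emph{Alignment.} For each bond $\{z,z'\}$ of $\Lambda_n$ with base $z$, put $J_{zz'}=s_z(X_{z'})$. Choose $\hat\theta\in\{-1,+1\}^{\Lambda_n}$ maximising the sum of $J_{zz'}\hat\theta_z\hat\theta_{z'}$ over these bonds.
\item \emph{Vote.} Put $\tilde\sigma_Y=\hat\theta_zs_z(Y)$ if $Y$ is a seed in $Q_z$ with $z\in\Lambda_n$, and $\tilde\sigma_Y=0$ otherwise. For each node $X$ in $B_n$, return $\hat\sigma_X=\sgn\sum_{Y\sim X}\tilde\sigma_Y$.
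\end{enumerate}
Nodes are ordered lexicographically by position, and ties are broken lexicographically. An empty maximum is $0$. Any sign left undefined, because of an empty cell, too few seeds or a zero vote, is $+1$.
\end{definition}

In the analysis we treat $R$ as deterministic, and return to its random value at the very end. Steps 1 and 2 make sense in the infinite graph for every $z\in\Z^d$. The pair $(S_z,s_z)$ depends only on the graph induced in the region of $z$, so it is observed when $z\in\Lambda_n$.

From now on the hypotheses of Theorem~\ref{th:main} are in force. Constants $c,C>0$ may change from line to line and depend on $d$, $\gamma$ and the profiles, but not on $\lambda$, $R$ or $n$. Put
\[
I=\int_{\R^d}\pbar(|x|^d)\dd x,\qquad
I_\psi=\int_{\R^d}\psi(|x|^d)\dd x,\qquad
\varepsilon=\frac1{32}\int_{\R^d}\psi(|x|^d)^2\dd x .
\]
We repeatedly use the scaling $\int f(a|x|^d)\dd x=a^{-1}\int f(|x|^d)\dd x$. With (A0) and (H), it shows that these three numbers are finite and positive; also $I_\psi\leq2I$. For $X$ of age $u$ it gives
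\begin{equation}\label{eq:m}
m(u):=\int p(X,Y)\,\nu(\mathrm dY)=I\int_0^1\frac{\dd v}{g(u,v)}
=I\Bigl(\frac1{1-\gamma}+\frac{u^{-\gamma}-1}{\gamma}\Bigr).
\end{equation}
In particular $m'\leq-I$. Let $m_R(u)$ be the contribution of $|x-y|\leq R$ to the first integral. Then $m_R\uparrow m$ as $R\to\infty$. Both $m_R$ and $m-m_R$ are nonincreasing in $u$, because $\pbar$ is nonincreasing.

\subsection{Splitting the seeds of a block}

Let $K(X,Y)=\int p(X,Z)p(Y,Z)\,\nu(\mathrm dZ)$. Given $\delta>0$, call $X$ and $X'$ \emph{twins} if they have the same label, their ages are at least $1/4$, and $(x,u_X)$ and $(x',u_{X'})$ are within $5\delta$ in the supremum norm.

\begin{lemma}[Separation and continuity]\label{lem:K}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\sigma_X\neq\sigma_Y$, then $K(X,X)-2K(X,Y)+K(Y,Y)\geq16\varepsilon$.
\item If $\delta$ is small enough, then $|K(X,W)-K(X',W)|\leq\varepsilon$ for all twins $X,X'$ and all $W$.
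\end{enumerate}
\end{lemma}

\begin{proof}
The expression in (i) is the $\nu$-integral of the square of
\[
p(X,Z)-p(Y,Z)=\pbar(\kappa_{XZ})-\pbar(\kappa_{YZ})
+\tfrac12\sigma_X\sigma_Z\bigl(\psi(\kappa_{XZ})+\psi(\kappa_{YZ})\bigr).
\]
Averaging over $\sigma_Z$ removes the cross term. As $\psi\geq0$, what remains is at least $\frac14\psi(\kappa_{XZ})^2+\frac14\psi(\kappa_{YZ})^2$. Each summand has integral at least $8\varepsilon$, since $g\leq1$.

For (ii), let $X_k\to X$ with the label fixed. Monotone profiles have countably many discontinuities, so $p(X_k,\cdot)\to p(X,\cdot)$ almost everywhere. The integrals converge by \eqref{eq:m}, so Scheffé's lemma gives convergence in $L^1(\nu)$. By compactness and translation invariance, $X\mapsto p(X,\cdot)\in L^1(\nu)$ is uniformly continuous on $\{u_X\geq1/4\}$. Finally, $|K(X,W)-K(X',W)|\leq\|p(X,\cdot)-p(X',\cdot)\|_1$.
\end{proof}

Fix $\delta$ as in (ii), with moreover $\delta\leq I_\psi/(256I)\leq1/128$. Put $\theta_z=\sigma_{X_z}$, or $\theta_z=1$ if $Q_z$ is empty. A site $z$ is \emph{good} if the following two properties hold, and \emph{bad} otherwise.
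\begin{enumerate}[label=(G\arabic*)]
\item In the block of $z$, every cell contains a seed, every node of age at least $\frac12+2\delta$ is a seed, and no node of age at most $\frac12-2\delta$ is a seed.
\item $s_z(Y)=\theta_z\sigma_Y$ for every $Y\in S_z$.
\end{enumerate}

\begin{proposition}[Probability of a bad site]\label{prop:local}
There are $R_0$ and $c>0$ such that, for $\lambda$ large enough and all $R\geq R_0$, a given site is bad with probability at most $e^{-c\lambda}$.
\end{proposition}

\begin{proof}
Take $z=0$. Choose $R_0$ so that $m-m_{R_0}\leq\frac14\min(\varepsilon,I\delta)$ at $u=1/4$. The same bound then holds for $m-m_R$ on $[1/4,1]$, for all $R\geq R_0$. Cut $[0,2)^d\times[\frac12+2\delta,1]$ by a fixed finite grid into boxes with sides at most $\delta$. Consider four events, which concern the nodes of the block.
\begin{enumerate}[label=(E\arabic*)]
\item In each cell, fewer than half of the nodes have age at least $\frac12+\delta$, and fewer than half have age at most $\frac12-\delta$.
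\item For $t\in\{\frac12-2\delta,\frac12+\delta\}$, we have $D(X)>D(Y)$ whenever $u_X\leq t$ and $u_Y\geq t+\delta$.
\item Each box contains at least two nodes of each label.
\item $|D(X,Y)-\lambda K(X,Y)|\leq\varepsilon\lambda$ for all distinct $X,Y$ of ages at least $1/4$.
\end{enumerate}
The events (E1) and (E3) involve a fixed number of Poisson counts, to which (P2) applies. For (E2), the variable $D$ of an inserted node is Poisson. Its mean is at least $\lambda(m(t)-I\delta/4)$ if the age is at most $t$, and at most $\lambda(m(t)-I\delta)$ if the age is at least $t+\delta$. Poisson laws increase stochastically with their mean, so $D$ falls on the wrong side of $\lambda(m(t)-I\delta/2)$ with probability at most $2e^{-c\lambda}$. For (E4), the variable $D(X,Y)$ of an inserted pair is Poisson, with mean at most $\lambda m(1/4)$ and within $\varepsilon\lambda/2$ of $\lambda K(X,Y)$. By (P1) and (P2), all four events hold except with probability $C\lambda^2e^{-c\lambda}$, for $\lambda\geq1$. It remains to show that they make the site good.

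By (E1) each cell is nonempty, and a node minimising $D$ in it is a seed. If $u_X\geq\frac12+2\delta$, then by (E2) only nodes of age above $\frac12+\delta$ can have a smaller $D$, so $X$ is a seed. If $u_X\leq\frac12-2\delta$, then all nodes of age above $\frac12-\delta$ have a smaller $D$, so $X$ is not a seed. This is (G1).

By (G1), all nodes in the boxes are seeds, and every seed is within $4\delta$ of a box. It is a twin of the two or more nodes of that box that share its label. Nodes with the same label in equal or adjacent boxes are also twins. Hence every seed has a twin in $S_z$ other than itself, and any two seeds with the same label are joined by a chain of twins in $S_z$.

If $X,Y\in S_z$ are twins, Lemma~\ref{lem:K}(ii) and (E4) give $\rho_z(X,Y)\leq3\varepsilon\lambda$. If they have opposite labels, Lemma~\ref{lem:K}(i) gives $K(X,X)-K(Y,X)\geq8\varepsilon$, after exchanging them if necessary. For a twin $W\in S_z\setminus\{X\}$ of $X$ we then have $K(X,W)-K(Y,W)\geq6\varepsilon$, so $\rho_z(X,Y)\geq4\varepsilon\lambda$.

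The split by labels therefore has gap at least $4\varepsilon\lambda$. Any other split separates two seeds with the same label, hence two twins, and has gap at most $3\varepsilon\lambda$. This proves (G2).
\end{proof}

\subsection{Aligning the blocks}

Call a bond $\{z,z'\}$ of $\Lambda_n$ \emph{wrong} if $J_{zz'}\neq\theta_z\theta_{z'}$. By (G1) and (G2), a wrong bond has a bad base. Two bonds are \emph{adjacent} if they are sides of a common unit square, and connectedness of a set of bonds refers to this relation. The next lemma is deterministic. It is the only place where $d\geq2$ is used.

\begin{lemma}[Errors of alignment]\label{lem:contour}
There is a sign $\omega$ such that
\[
\#\{z\in\Lambda_n:\hat\theta_z\neq\omega\theta_z\}\leq\sum_\Gamma(|\Gamma|+1)^d,
\]
where $\Gamma$ runs over the nonempty connected sets of bonds of $\Lambda_n$ in which at least half of the bonds are wrong.
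\end{lemma}

\begin{proof}
For $f:\Lambda_n\to\{-1,+1\}$, let $\partial f$ be the set of bonds across which $f$ changes. A set of bonds has this form if and only if it contains an even number of sides of each unit square of $\Lambda_n$, because every cycle of $\Lambda_n$ is a sum of such squares modulo two. A square meets at most one connected component of $\partial(\theta\hat\theta)$. So each component $\Gamma$ inherits the parity property, and $\Gamma=\partial f_\Gamma$ for some $f_\Gamma$. Whichever of $\pm f_\Gamma$ we choose, $\theta\hat\theta=\omega\prod_\Gamma f_\Gamma$ for some sign $\omega$.

Comparing the maximiser $\hat\theta$ with $\hat\theta f_\Gamma$ gives
\[
0\leq\sum_{\{z,z'\}\in\Gamma}J_{zz'}\hat\theta_z\hat\theta_{z'}
=-\sum_{\{z,z'\}\in\Gamma}J_{zz'}\theta_z\theta_{z'} ,
\]
so at least half of the bonds of $\Gamma$ are wrong.

It remains to choose $f_\Gamma$ equal to $-1$ on at most $(k+1)^d$ sites, where $k=|\Gamma|$. We may assume that $\Lambda_n$ has more than $k+1$ sites per side. Let $P_i$ be the set of $i$th coordinates of the endpoints of bonds in $\Gamma$. Adding an adjacent bond adds at most one value, so $|P_i|\leq k+1$. The function $f_\Gamma$ is constant on each slice $\{z\in\Lambda_n:z_i=t\}$ with $t\notin P_i$. There are such slices in each of the $d\geq2$ directions, and slices of different directions meet. Hence $f_\Gamma$ is constant outside $P_1\times\dots\times P_d$, and we choose this constant to be $+1$.
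\end{proof}

Let $\mathcal E_n$ be the set of sites $z\in\Lambda_n$ that are bad or have $\hat\theta_z\neq\omega\theta_z$. Put $R_\lambda=\lceil\log(2+\lambda)\rceil$.

\begin{proposition}[Peierls bound]\label{prop:peierls}
For $\lambda$ large enough and $R\in\{R_\lambda,R_\lambda+1\}$, we have $|\mathcal E_n|\leq ne^{-c\lambda}+o_\Prob(n)$.
\end{proposition}

\begin{proof}
Let $F_z$ be the sum of $(|\Gamma|+1)^d$ over the finite connected sets $\Gamma$ of bonds of $\Z^d$ that contain a bond with base $z$, and in which at least half of the bonds have a bad base. If $z$ is bad, a single bond shows that $F_z\geq1$. With Lemma~\ref{lem:contour}, this gives $|\mathcal E_n|\leq2\sum_{z\in\Lambda_n}F_z$. By (P3), it suffices to bound $\E F_0$.

Let $\pi\leq e^{-c\lambda}$ be the probability that a site is bad, and put $M=2d(2R+2)^d$. Any $k/2$ or more bonds have at least $k/(2d)$ distinct bases, of which at least $\lceil k/M\rceil$ lie in one class modulo $(2R+2)\Z^d$. These sites have disjoint regions, so they are bad independently. A given set of $k$ bonds therefore contributes to $F_0$ with probability at most $2^k\pi^{\lceil k/M\rceil}$.

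If each bond is adjacent to $\Delta$ others, at most $\Delta^{2k}$ connected sets of $k$ bonds contain a given bond, as one sees by walking around a spanning tree. Hence there is $A=A(d)\geq1$ with
\[
\E F_0\leq\sum_{k\geq1}A^k\pi^{\lceil k/M\rceil}
\leq M\sum_{j\geq1}(A^M\pi)^j .
\]
Since $M=O((\log\lambda)^d)=o(\lambda)$, the right-hand side is at most $e^{-c\lambda/2}$ for large $\lambda$.
\end{proof}

\subsection{Completing reconstruction by one vote}

Define, in the infinite graph,
\[
V(X)=\sum_{Y\sim X}w(X,Y),\qquad
w(X,Y)=\begin{cases}
\sigma_X\sigma_Y,&u_Y\geq\frac12+2\delta,\\
-1,&|u_Y-\frac12|<2\delta,\\
0,&u_Y\leq\frac12-2\delta.
\end{cases}
\]
If $z\in\Lambda_n\setminus\mathcal E_n$, the seeds $Y$ of $Q_z$ have $\tilde\sigma_Y=\omega\sigma_Y$ by (G2). So (G1) gives
\begin{equation}\label{eq:compare}
\omega\sigma_X\tilde\sigma_Y\geq w(X,Y)\qquad\text{for every node $Y$ in }Q_z .
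\end{equation}
The quantity $V(X)$ does not involve the estimator, and its law is explicit.

\begin{lemma}[Margin of the vote]\label{lem:vote}
Every inserted node $X$ satisfies $\Prob(V(X)\leq0)\leq e^{-c\lambda}$.
\end{lemma}

\begin{proof}
Let $u=u_X$. The kernel $g$ is nondecreasing in each variable and homogeneous of degree one, so $vu^\gamma=g(uv,v)\leq g(u,v)\leq g(u,1)=u^\gamma$. Thus $u^{-\gamma}\leq1/g(u,v)\leq4u^{-\gamma}$ for $v\geq1/4$. Writing $w=w(X,\cdot)$ and $p=p(X,\cdot)$, we get $\int w^2p\dd\nu\leq3Iu^{-\gamma}$ and
\[
\int wp\dd\nu
=\frac{I_\psi}2\int_{1/2+2\delta}^1\frac{\dd v}{g(u,v)}
-I\int_{1/2-2\delta}^{1/2+2\delta}\frac{\dd v}{g(u,v)}
\geq\Bigl(\frac{I_\psi}8-16\delta I\Bigr)u^{-\gamma}
\geq\frac{I_\psi}{16}u^{-\gamma}.
\]
Take $t=I_\psi/(96I)\leq1$. By (P1) and the inequality $e^s\leq1+s+s^2$ for $|s|\leq1$,
\[
\Prob(V(X)\leq0)\leq\E e^{-tV(X)}
=\exp\Bigl(\lambda\int(e^{-tw}-1)p\dd\nu\Bigr)
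\leq\exp\Bigl(-\frac{tI_\psi}{32}\lambda u^{-\gamma}\Bigr),
\]
and $u^{-\gamma}\geq1$.
\end{proof}

\section{Rate for the overlap deficit}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a large $\lambda$ and $R\in\{R_\lambda,R_\lambda+1\}$, and let $U_n=\bigcup_{z\in\Lambda_n}Q_z$. By \eqref{eq:compare}, a node $X$ in $B_n$ has $\hat\sigma_X=\omega\sigma_X$ unless it is of one of the following three kinds.

\emph{Nodes with $V(X)\leq0$.} By (P1) and Lemma~\ref{lem:vote}, their mean number in a cell is at most $\lambda e^{-c\lambda}$. By (P3), applied to the cells meeting $B_n$, there are at most $n\lambda e^{-c\lambda}+o_\Prob(n)$ of them.

\emph{Nodes with a neighbour outside $U_n$.} For fixed $L$, the points of $B_n$ within distance $L$ of $\R^d\setminus U_n$ have volume $o(n)$. A node of this kind located elsewhere has an edge longer than $L$. By (P1), the mean number of nodes of this kind is at most $o(n)+n\lambda^2\int_0^1(m-m_L)\dd u$. The integral tends to zero as $L\to\infty$, so their number is $o_\Prob(n)$.

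\emph{Nodes with a neighbour in some $Q_z$, $z\in\mathcal E_n$.} There are at most $\sum_{z\in\mathcal E_n}H_z$ of them, where $H_z$ is the sum of the degrees, in the infinite graph, of the nodes of $Q_z$. Fix $1<q<\min(2,1/\gamma)$, so that $m\in L^q(0,1)$ by \eqref{eq:m}. Condition on the number $N$ of nodes in $Q_0$. Each of them has a uniform age $u$ and at most $N$ neighbours in $Q_0$. Given the node, its number of neighbours outside $Q_0$ is Poisson with mean at most $\lambda m(u)$, and so has $L^2$ norm at most $1+\lambda m(u)$. Minkowski's inequality gives
\[
\E[H_0^q\mid N]^{1/q}\leq N\bigl(N+1+\lambda\|m\|_q\bigr),
\]
whence $\|H_0\|_q\leq C\lambda^2$. By Hölder's inequality, Proposition~\ref{prop:peierls} and (P3),
\[
\sum_{z\in\mathcal E_n}H_z
\leq|\mathcal E_n|^{1-1/q}\Bigl(\sum_{z\in\Lambda_n}H_z^q\Bigr)^{1/q}
\leq Cn\lambda^2e^{-c(1-1/q)\lambda}+o_\Prob(n).
\]

The deficit $1-\ov_n$ is at most twice the proportion of nodes with $\hat\sigma_X\neq\omega\sigma_X$, and $N_n/n\to\lambda$ in probability. Adding the three bounds gives $1-\ov_n\leq C\lambda e^{-c\lambda}+o_\Prob(1)$. So, for each large enough $\lambda$, we have $\Prob(\ov_n\geq1-e^{-c\lambda/2})\to1$ for both values of $R$. With probability tending to one, the value $\lceil\log(2+N_n/n)\rceil$ used in Definition~\ref{def:est} is one of these two. A union bound completes the proof.
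\end{proof}

\begin{remark}[Scope of the results]
Like Theorems~2.6 and~2.7 of \cite{bl}, our statements say nothing about running time. Steps 1, 2 and 4 of the estimator take polynomial time, the split being obtained by deleting the longest edge of a minimum spanning tree. Step 3 takes polynomial time when $d=2$ (see \cite{grsy}). We make no such claim for $d\geq3$, and the procedure of \cite{bl} has no optimisation step of this kind. The test still uses $\gamma$, and we do not revisit the finite implementation given in \cite[Appendix~B]{bl}.
\end{remark}

\subsection*{AI statement}
This text, including its proofs, was produced by an AI system. It has not been refereed.

\begin{thebibliography}{99}

\bibitem{abbe-sbm}
E.~Abbe,
\emph{Community detection and stochastic block models: recent developments},
Journal of Machine Learning Research \textbf{18}(177) (2018), 1--86.

\bibitem{abs}
E.~Abbe, F.~Baccelli and A.~Sankararaman,
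\emph{Community detection on Euclidean random graphs},
Information and Inference \textbf{10}(1) (2021), 109--160. arXiv:1706.09942.

\bibitem{asv}
K.~Avrachenkov, L.~S.~Sibemberg and A.~Van Werde,
\emph{Spectral graph clustering with inhomogeneous latent geometry},
2026, arXiv:2608.11321.

\bibitem{bl}
R.~Bernard and R.~Lachièze-Rey,
\emph{Distinguishability and community recovery in the weight-dependent random connection model},
2026, arXiv:2611.37625.

\bibitem{demboperes}
A.~Dembo and Y.~Peres,
\emph{A topological criterion for hypothesis testing},
The Annals of Statistics \textbf{22}(1) (1994), 106--117.

\bibitem{dklp}
E.~Dennis, A.~Kitaev, A.~Landahl and J.~Preskill,
\emph{Topological quantum memory},
Journal of Mathematical Physics \textbf{43} (2002), 4452--4505. arXiv:quant-ph/0110143.

\bibitem{ebw}
J.~Eldridge, M.~Belkin and Y.~Wang,
\emph{Graphons, mergeons, and so on!},
2016, arXiv:1607.01718.

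\bibitem{gaudiojin}
J.~Gaudio and A.~Jin,
\emph{Exact recovery in the geometric hidden community model},
2026, arXiv:2601.17591.

\bibitem{grsy}
A.~Globerson, T.~Roughgarden, D.~Sontag and C.~Yildirim,
\emph{Tight error bounds for structured prediction},
2014, arXiv:1409.5834.

\bibitem{gracar}
P.~Gracar, A.~Grauer, L.~L\"uchtrath and P.~M\"orters,
\emph{The age-dependent random connection model},
Queueing Systems \textbf{93} (2019), 309--331.

\bibitem{hos}
M.~Hoeneveld, M.~Otto and R.~Sala,
\emph{Discretization-free exact recovery in geometric community detection},
2026, arXiv:2609.01635.

\bibitem{krengel}
U.~Krengel,
\emph{Ergodic Theorems},
de Gruyter, Berlin, 1985.

\bibitem{lastpenrose}
G.~Last and M.~Penrose,
\emph{Lectures on the Poisson Process},
Cambridge University Press, 2017.

\bibitem{lovasz}
L.~Lov\'asz,
\emph{Large Networks and Graph Limits},
American Mathematical Society, Providence, RI, 2012.

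\bibitem{timar}
\'A.~Tim\'ar,
\emph{Boundary-connectivity via graph theory},
Proceedings of the American Mathematical Society \textbf{141} (2013), 475--480. arXiv:0711.1713.

\bibitem{zlz}
Y.~Zhang, E.~Levina and J.~Zhu,
\emph{Estimating network edge probabilities by neighbourhood smoothing},
Biometrika \textbf{104}(4) (2017), 771--783. arXiv:1509.08588.

\end{thebibliography}
\end{document}
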